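\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\tp}{{\rm T}}
\newcommand{\iu}{{\bf i}}
\renewcommand{\Re}{\mathrm{Re}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[A commutator identity for defectivity measures]{A commutator identity for real-structured defectivity measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A18, 65K05}

\keywords{Eigenvalue condition number, group inverse, commutator, distance to defectivity, low rank differential equations.}

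\begin{abstract}
Let $\lambda$ be a simple non-real eigenvalue of a real matrix, with unit right and left eigenvectors $x$ and $y$ such that $|y^Hx|<1$. Butt\`a, Guglielmi, Manetta and Noschese proved that the gradient of $|y^Hx|$ with respect to real perturbations cannot vanish, and based on this theorem a method for approximating the real distance to defectivity. We prove the theorem in a few lines, by taking the real part of a commutator identity, and obtain an explicit lower bound for the gradient at no extra cost. We also give a short proof of their description of the stationary points of the complex rank-$2$ flow. The analogous description for the real rank-$4$ flow, under the hypotheses stated in their preprint, is shown to hold exactly when the gradient has rank $4$, and an example shows that this condition can fail.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

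Let $A\in\K^{n\times n}$, where $\K=\R$ or $\K=\C$, have $n$ distinct eigenvalues. The Wilkinson problem asks for
\[
w_\K(A)=\inf\{\|A-B\|_F \colon B\in\K^{n\times n}\ \mbox{is not diagonalizable over}\ \C\}\;.
\]
A simple eigenvalue $\lambda$ of a matrix $B$, with unit right and left eigenvectors $x$ and $y$, has condition number $1/|y^Hx|$, see \cite{Wil65}. One may therefore look for a nearby defective matrix by driving $|y^Hx|$ to zero over the matrices $B=A+\varepsilon E$ with $\|E\|_F=1$.

For $\K=\C$, the nearest defective matrix and the history of the problem are discussed by Alam, Bora, Byers and Overton \cite{ABBO11}. Butt\`a, Guglielmi, Manetta and Noschese \cite{BGMN14,BGMN15} introduced a gradient flow which covers $\K=\R$ as well. Flows of this kind are treated in the monograph of Guglielmi and Lubich \cite{GL} and in the survey of Noferini and Poloni \cite{NP26}. The flow of \cite{BGMN14} is built on the gradient of $\log|y^Hx|$ with respect to $B$, which is
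\begin{equation}
\label{S}
S=yy^HG^H+G^Hxx^H\;,
\end{equation}
where $G$ is the group inverse of $B-\lambda I$. When only real perturbations are allowed, the gradient is the entrywise real part $\Re(S)$.

The central theorem of the real theory is \cite[Theorem~6.1]{BGMN14}: if $B$ is real, $\lambda$ is simple and non-real, and $|y^Hx|<1$, then $\Re(S)\ne0$. It forces the stationary points of the real flow to have low rank. The proof in \cite{BGMN14} takes about two pages. Assuming $\Re(S)=0$, it analyzes the ranges of $S$ and $S^\tp$ and the eigenvectors of $G$ to obtain $\spn(x,\bar x)=\spn(y,\bar y)$. It then splits off a $2\times2$ block in real Schur form by an orthogonal similarity, separates the normal from the non-normal case, and computes the eigenvectors, $G$ and $S$ for that block.

Our purpose is to replace all these steps by the identity
\[
BS^H-S^HB=yy^H-xx^H\;.
\]
Its right-hand side no longer contains $G$, and for real $B$ one can take real parts on both sides. The theorem follows by evaluating the resulting quadratic form at $x$. Besides the definition of $G$, the argument needs only the biorthogonality relation $y^\tp x=0$, which the original proof uses too. No result of \cite{BGMN14} enters our proofs.

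We know of no earlier proof other than the one just described. Our comparisons and statement numbers refer to the preprint \cite{BGMN14}; we have not been able to consult the corresponding passages of \cite{BGMN15}, \cite{GL} or \cite[Section~8.2]{NP26}.

Section~\ref{sec:2} establishes the identity for complex matrices, and Section~\ref{sec:3} deduces the theorem. Section~\ref{sec:4} is a complement on the two other structural results of \cite{BGMN14}, which concern the stationary points of the projected flows. There one rank count proves \cite[Theorem~4.4]{BGMN14} and a corrected form of \cite[Theorem~6.6]{BGMN14}, and an example shows that the correction is needed.

\section{The complex case}
\label{sec:2}

We write $\langle X,Y\rangle=\mathrm{trace}(X^HY)$. Let $\lambda$ be an algebraically simple eigenvalue of $B\in\C^{n\times n}$, put $N=B-\lambda I$, and choose $x,y$ with
\[
Nx=0\;,\qquad y^HN=0\;,\qquad \|x\|_2=\|y\|_2=1\;.
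\]
Since $\lambda$ is simple, $y^Hx\ne0$. Thus $\C^n=\spn(x)\oplus y^\perp$, and $N$ maps $y^\perp$ bijectively onto itself.

\begin{definition}
The \emph{group inverse} of $N$ (see, e.g., \cite{MS88}) is the matrix $G$ which annihilates $x$ and inverts $N$ on $y^\perp$. In particular,
\begin{equation}
\label{G}
NG=GN=I-\Pi\;,\qquad\mbox{where}\quad \Pi=\frac{xy^H}{y^Hx}\;.
\end{equation}
\end{definition}

We take \eqref{S} as the definition of $S$. It does not depend on the phases of $x$ and $y$. With the normalization $y^Hx>0$, our hypothesis $|y^Hx|<1$ below is the hypothesis $y^Hx<1$ of \cite[Theorem~6.1]{BGMN14}.

\begin{lemma}
\label{lem:comm}
For a simple eigenvalue of $B\in\C^{n\times n}$, the matrix $S$ satisfies
\begin{equation}
\label{comm}
BS^H-S^HB=yy^H-xx^H\;.
\end{equation}
\end{lemma}

\begin{proof}
We have $S^H=Gyy^H+xx^HG$. By $Nx=0$, $y^HN=0$ and \eqref{G},
\[
NS^H=(I-\Pi)yy^H=yy^H-\Pi\;,\qquad S^HN=xx^H(I-\Pi)=xx^H-\Pi\;.
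\]
The difference of these two equations is \eqref{comm}.
\end{proof}

\section{The real structured case}
\label{sec:3}

The following statement is \cite[Theorem~6.1]{BGMN14}, with the addition of the bound \eqref{bound}.

\begin{theorem}
\label{thm:main}
Let $\lambda$ be a simple non-real eigenvalue of $B\in\R^{n\times n}$, whose unit right and left eigenvectors satisfy $|y^Hx|<1$. Then $\Re(S)\neq0$. More precisely,
\begin{equation}
\label{bound}
\|\Re(S)\|_2\ge\frac{1-|y^Hx|^2+|x^\tp x|^2}{2\,\|B-\lambda I\|_2}\;.
\end{equation}
\end{theorem}

\begin{proof}
Put $W=\Re(S^H)=\Re(S)^\tp$. As $B$ is real, the real part of \eqref{comm} gives
\[
2(BW-WB)=yy^H+\bar yy^\tp-xx^H-\bar xx^\tp\;.
\]
Moreover $y^\tp x=0$, because $y^\tp B=\bar\lambda y^\tp$, $Bx=\lambda x$ and $\bar\lambda\ne\lambda$. Multiplying by $x^H$ on the left and by $x$ on the right, we find
\begin{equation}
\label{key}
2\,x^H(B-\lambda I)Wx=|y^Hx|^2-1-|x^\tp x|^2<0\;.
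\end{equation}
Hence $W\ne0$. The left-hand side has modulus at most $2\|B-\lambda I\|_2\|W\|_2$, which gives \eqref{bound}.
\end{proof}

\begin{remark}
The proof has a geometric meaning. Along the similarity $B(t)={\rm e}^{-tK}B{\rm e}^{tK}$, the eigenvectors ${\rm e}^{-tK}x$ and $y^H{\rm e}^{tK}$ have a constant product, so that only their lengths affect the condition number. For the normalized eigenvectors this gives
\[
\frac{\rm d}{{\rm d}t}\log|y^Hx|\,\Big|_{t=0}=\Re\big(x^HKx-y^HKy\big)\;,
\]
which is \eqref{comm} tested against $K$. For the real matrix $K=\Re(xx^H)$ the derivative equals $\frac12(1+|x^\tp x|^2-|y^Hx|^2)>0$. Thus a real similarity already changes the condition number to first order. Variation along similarities is a classical device, used for instance in Eberlein's norm-reducing method \cite{Eb62}; for perturbations of commutator form see also \cite{HN26}.
\end{remark}

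For real $A$ and $\varepsilon>0$, the real flow of \cite{BGMN14} is
\begin{equation}
\label{ode}
\dot E=-\Re(S)+\langle E,\Re(S)\rangle E\;,\qquad E\in\R^{n\times n},\quad\|E\|_F=1\;,
\end{equation}
where $S$ is associated with a simple eigenvalue $\lambda$ of $B=A+\varepsilon E$. We recover the consequence drawn there.

\begin{corollary}
A stationary point of \eqref{ode} at which $\lambda$ is non-real and $|y^Hx|<1$ satisfies $E=\pm\Re(S)/\|\Re(S)\|_F$, and has rank at most $4$.
\end{corollary}

\begin{proof}
At such a point $\Re(S)$ is a real multiple of $E$, and it is nonzero by Theorem~\ref{thm:main}. Furthermore $2\,\Re(S)=S+\bar S$, and $\rank S\le2$ by \eqref{S}.
\end{proof}

\section{Projected systems of ODEs}
\label{sec:4}

To treat both fields at once, we set
\[
(Z,k)=(S,2)\quad\mbox{if}\ \K=\C\;,\qquad (Z,k)=(\Re(S),4)\quad\mbox{if}\ \K=\R\;.
\]
Write a matrix $E\in\K^{n\times n}$ of rank $k$ as $E=UTV^H$, where $T\in\K^{k\times k}$ is invertible and $U,V\in\K^{n\times k}$ have orthonormal columns. The projected flows of \cite{BGMN14} are
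\begin{equation}
\label{pode}
\dot E=-P_E(Z)+\Re\langle E,Z\rangle E\;,\qquad \rank E=k\;,\quad\|E\|_F=1\;.
\end{equation}
Here $Z$ is again associated with a simple eigenvalue $\lambda$ of $A+\varepsilon E$, and
\[
P_E(Z)=Z-(I-UU^H)Z(I-VV^H)
\]
is the tangent space projection of Koch and Lubich \cite{KL07}.

\subsection{Stationary points}

For stationary points of \eqref{pode} with $|y^Hx|<1$ and $\lambda$ not an eigenvalue of $A$, Theorems 4.4 (complex case) and 6.6 (real case) of \cite{BGMN14} assert that $E$ is a real multiple of $Z$. They are argued there by enumerating cases in the equations for $U$, $T$ and $V$. We instead split $Z$ into tangent and normal parts. Guglielmi, Lubich and Sicilia \cite[Theorem~3.1]{GLS23} use this splitting for rank-$1$ gradients, assuming that the tangent part is nonzero.

\begin{theorem}
\label{thm:stat}
Let $A\in\K^{n\times n}$ and $\varepsilon>0$. Let $E$ be a stationary point of \eqref{pode} at which $|y^Hx|<1$ and the simple eigenvalue $\lambda$ of $A+\varepsilon E$ is not an eigenvalue of $A$.
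\begin{enumerate}
\item[1)] If $\K=\C$, then $E$ is a real multiple of $S$.
\item[2)] If $\K=\R$, then $E$ is a real multiple of $\Re(S)$ if and only if $\Re(S)$ has rank $4$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show, for either field, that $E$ is a real multiple of $Z$ if and only if $\rank Z=k$. Necessity is clear, so let $\rank Z=k$. Stationarity means that
\[
Z=cE+R\;,\qquad c=\Re\langle E,Z\rangle\;,\qquad R=(I-UU^H)Z(I-VV^H)\;.
\]
The range of $Z^H$ in $\C^n$ lies in the span of $k$ vectors, namely $x,Gy$ if $\K=\C$, and $x,Gy,\bar x,\overline{Gy}$ if $\K=\R$. Having dimension $k$, it equals this span and contains $x$. If $c=0$, then $V^HZ^H=V^HR^H=0$, whence $V^Hx=0$, $Ex=0$ and $Ax=\lambda x$, which is excluded. So $c\ne0$. The column spaces of $E$ and $R$ are orthogonal, and so are their row spaces. Therefore $k=\rank Z=k+\rank R$, that is, $R=0$ and $E=Z/c$.

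It remains to check that $\rank S=2$. Since $|y^Hx|<1$, the vectors $x$ and $y$ are not parallel. They span $\ker G$ and $\ker G^H$ respectively, so $Gy\ne0$ and $G^Hx\ne0$. Now $Gy$ is orthogonal to $y$ while $x$ is not, and $G^Hx$ is orthogonal to $x$ while $y$ is not. Hence both factors in $S^H=(Gy,\,x)\,(y,\,G^Hx)^H$ have full rank $2$, and $\rank S=2$.
\end{proof}

\subsection{An illustrative example}

We show that the rank condition in item 2) does not follow from the other hypotheses. The matrix
\[
B_1=\begin{pmatrix}0&1&0\\-1&0&1\\0&0&0\end{pmatrix}
\]
has eigenvalues $0$ and $\pm\iu$. For $\lambda=\iu$ its eigenvectors and group inverse are
\[
x_1=\frac1{\sqrt2}\begin{pmatrix}1\\ \iu\\0\end{pmatrix},\qquad
y_1=\frac1{\sqrt3}\begin{pmatrix}1\\ \iu\\-1\end{pmatrix},\qquad
G_1=\frac14\begin{pmatrix}\iu&-1&3\iu\\1&\iu&-1\\0&0&4\iu\end{pmatrix},
\]
with $y_1^Hx_1=\sqrt{2/3}$. From $G_1y_1=(-3\iu,1,-4\iu)^\tp/(4\sqrt3)$ and $x_1^HG_1=(0,0,\iu)/\sqrt2$ we obtain
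\[
Z_1=\Re(S_1)=\frac1{12}\begin{pmatrix}0&1&0\\-3&0&-4\\0&-7&0\end{pmatrix}.
\]
This matrix has rank $2$, and $u^\tp Z_1=0$, $Z_1v=0$ for $u=(7,0,1)^\tp$, $v=(4,0,-3)^\tp$. With $\nu=\sqrt{1253}$, define the real $6\times6$ matrices
\[
B=B_1\oplus\diag(1,2,3)\;,\qquad E=\nu^{-1}\big(uv^\tp\oplus I_3\big)\;,\qquad A=B-\varepsilon E\;.
\]
Then $E$ has rank $4$ and unit Frobenius norm. For the eigenvalue $\iu$ of $A+\varepsilon E=B$ we have $|y^Hx|<1$ and $Z=Z_1\oplus0$. By the choice of $u$ and $v$, $U^\tp Z=0$ and $ZV=0$, so that $P_E(Z)=0$ and $\langle E,Z\rangle=0$. Thus $E$ is stationary for \eqref{pode}, but it is not a multiple of $Z$ and is not stationary for \eqref{ode}.

Next, $\iu$ is not an eigenvalue of $A$ for any $\varepsilon>0$. The second block of $A$ is real and diagonal. For the first block, suppose that
\[
(B_1-\iu I)w=\varepsilon\nu^{-1}(v^\tp w)\,u\;.
\]
Multiplying by $y_1^H$ and using $y_1^Hu=6/\sqrt3\ne0$ gives $v^\tp w=0$. Then $w$ is a multiple of $x_1$, and $v^\tp x_1=4/\sqrt2\ne0$ forces $w=0$.

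Finally, $B$ has six distinct eigenvalues. Fix $\varepsilon$ so small that the same holds for every matrix within distance $3\varepsilon$ of $B$. It then holds for every matrix within distance $2\varepsilon$ of the corresponding $A$, so the standing assumption of \cite[Section~5]{BGMN14} is satisfied with $\widetilde\varepsilon_0=2\varepsilon$.

Consequently Lemma~6.5, Theorem~6.6 and Corollary~6.7 of the preprint \cite{BGMN14} do not hold as stated. The gap is at (6.17)--(6.20) of that paper, where the vanishing of a sum of two matrix products is taken to imply the vanishing of a factor in each. Theorem~\ref{thm:stat} supplies the exact missing condition for Theorem~6.6. The nonvanishing theorem of Section~\ref{sec:3} is unaffected.

\end{document}
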